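# Weak correlations that cascaded logistic models cannot reproduce

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascaded logistic model is a tractable substitute for the Ising model of binary spike patterns, with one parameter for each firing rate and each pairwise correlation. We ask how weak the correlations among $m$ neurons must be to guarantee that it can reproduce them. Fix a common firing probability $p$, and shrink an arbitrary correlation matrix $\Sigma$ to $(1-c)I+c\Sigma$. The Ising model reproduces all such matrices up to a threshold $c$ of order $1/\log m$. We prove that the threshold of the cascaded logistic model, with the neurons in a given order, is $m^{-1/2}$ for $p\ne1/2$ and $m^{-1/3}$ for $p=1/2$, up to logarithmic factors. For a general smooth link function the exponent is $1/k$, where $k$ is the degree of the first nonlinear term in its Taylor expansion. In contrast, a cascade with a clipped linear link has threshold of order $1/\log m$, which no family of binary distributions can improve. We also give a four-neuron Ising model whose rates and correlations no cascaded logistic model reproduces in any order, disproving an earlier claim that all feasible correlations can be attained.

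## 1 Introduction

Firing rates and pairwise correlations are the statistics of a neural population that are easiest to measure, and even weak correlations can strongly shape the distribution of spike words [1]. The Ising model can match these statistics for any strictly positive distribution [2], but it is hard to normalize and to sample. Park, Archer, Latimer and Pillow [3] therefore proposed centering a Dirichlet process on the *cascaded logistic model*, in which each neuron is a logistic regression on its predecessors. This model, a fully visible sigmoid belief network [4], has exactly as many parameters as the Ising model. They proved that it contains the pentadiagonal Ising models, and found that it approximates others well. It is natural to ask whether it shares the defining property of the Ising model: can it match given rates and correlations, at least when the correlations are weak?

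The closest earlier work concerns the simulation of correlated binary data. Qaqish [5] used cascades with linear conditional probabilities and gave conditions for their validity under special correlation structures. The range of that family was examined further in [6, 7]. Farrell and Sutradhar [8] used logistic conditionals for autoregressive correlations. For unstructured correlations, Schäfer [9, Theorem 3.2] stated that logistic conditionals attain every feasible mean and correlation matrix; we show that this is incorrect. The dependence of cascades on the order of the variables is studied in [10, 11]. Separately, work on Grothendieck-type inequalities shows that shrinking by a factor of order $1/\log m$ is sufficient [12, 13], and in general necessary [14], to turn a correlation matrix into that of *some* binary distribution.

We determine the corresponding factor for cascades, up to logarithms. For the logistic link it is polynomially small. With firing probability $p\neq1/2$, there are Ising models whose correlations are all at most $m^{-1/2+o(1)}$ in absolute value and cannot be matched by any choice of cascade weights. The cause is the curvature of the link. Each neuron can compensate for curvature in its pairwise statistics, but it leaves behind small higher-order interactions. We show that these can compound until a later neuron has no valid conditional distribution. When the link is exactly linear near the operating point, this does not happen, and the cascade does as well as the Ising model up to a constant factor.

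## 2 Cascaded models

Let $\mathbf x\in\{0,1\}^m$ be a spike word. A *link* is a continuous nondecreasing function $f:\mathbb R\to[0,1]$. A *cascade* with link $f$ is a distribution with

$$
P(x_i=1\mid x_{1:i-1})=f\Big(h_i+\sum_{j<i}w_{ij}x_j\Big). \tag{1}
$$

The cascaded logistic model has $f(u)=1/(1+e^{-u})$.

Fix a firing probability $p\in(0,1)$, and assume that $f(h)=p$ and $f'(h)>0$ for some $h$. We standardize the neurons and the link by setting

$$
B=\frac1{\sqrt{p(1-p)}},\qquad z_i=B(x_i-p),\qquad \varphi(u)=B\left[f\Big(h+\frac{u}{Bf'(h)}\Big)-p\right].
$$

Then $B\ge2$, $|z_i|\le B$, $|\varphi|\le B$, $\varphi(0)=0$ and $\varphi'(0)=1$. Equation (1) becomes

$$
\mathrm E[z_i\mid z_{1:i-1}]=\varphi(\ell_i), \tag{2}
$$

where $\ell_i$ is an arbitrary affine function of $z_{1:i-1}$. A distribution *attains* a matrix $C$ if $\mathrm E\mathbf z=0$ and $\mathrm E\mathbf z\mathbf z^\top=C$. Note that $\mathrm Ez_i=0$ already implies $\mathrm Ez_i^2=1$. We write $\|Y\|=(\mathrm EY^2)^{1/2}$ for random variables and $|a|$ for the Euclidean norm of a vector.

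### 2.1 Moment matching

Prescribing the rates and correlations leaves a cascade no further freedom. The following is the uniqueness part of [9, Theorem 3.2], with a proof that covers all links.

**Lemma 1** (Moments determine the cascade). *Two cascades with the same link, the same order of neurons, and the same first and second moments are the same distribution.*

*Proof.* Suppose they agree on $z_{1:i-1}$, and let $\ell,\ell'$ be their affine functions at step $i$. Equality of moments makes $\varphi(\ell)-\varphi(\ell')$ orthogonal to every affine function of $z_{1:i-1}$. In particular, $\mathrm E[(\varphi(\ell)-\varphi(\ell'))(\ell-\ell')]=0$. The integrand is nonnegative, so $\varphi(\ell)=\varphi(\ell')$ almost surely. The lemma follows by induction. □

A cascade thus commits to the higher-order statistics of its first neurons regardless of what is required of later ones. For $m\le3$ this is harmless, since the cascaded logistic and Ising models coincide [3]. With four neurons it is already an obstruction.

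**Theorem 1** (Four neurons). *Let $N=x_1+\dots+x_4$ and $\theta=1/200$. No cascaded logistic model, in any order of the neurons, has the same first and second moments as the Ising model $P(\mathbf x)\propto\theta^{(N-1)(N-2)/2}$.*

The proof is in Appendix A. This contradicts the existence part of [9, Theorem 3.2]. The gap there is in Lemma 3.4, which asserts that a moment map is onto a box, but verifies only that its Jacobian is nonsingular.

### 2.2 Weak correlations

The moments in Theorem 1 lie near the boundary of the feasible set. To study weak correlations, define for $0\le c\le1$

$$
\mathcal W_m(c)=\{(1-c)I+c\Sigma:\ \Sigma\in\mathbb R^{m\times m},\ \Sigma\succeq0,\ \Sigma_{ii}=1\}. \tag{3}
$$

These are the correlation matrices with smallest eigenvalue at least $1-c$. Their off-diagonal entries are at most $c$ in absolute value, and the sets increase with $c$. They describe populations in which each neuron has a fraction $c$ of shared variance, with arbitrary structure, and a fraction $1-c$ of private variance.

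The *threshold* $c_m$ of a family of distributions is the supremum of those $c$ for which every matrix in $\mathcal W_m(c)$ is attained by a member of the family. For cascades, the order of the neurons is fixed as in (1). Throughout, $K$ denotes a positive constant that depends only on $f$ and $p$ and may change from line to line.

## 3 Link functions

Moment matching succeeds whenever the link is close enough to linear over the range of inputs that a neuron typically receives. Set

$$
\eta=(120B)^{-2}m^{-3},\qquad t=2B\sqrt{\log(2/\eta)}, \tag{4}
$$

so that $t$ is of order $\sqrt{\log m}$.

**Theorem 2** (Nearly linear links match weak correlations). *Let $1/m\le c\le1/2$, and suppose that*

$$
|\varphi(u)-u|\le\frac{|u|}{20\sqrt{cm}}\qquad\text{whenever }|u|\le2t\sqrt c. \tag{5}
$$

*Then every matrix in $\mathcal W_m(c)$ is attained by a cascade with link $f$.*

The proof is in Appendix B. We apply the theorem to two kinds of link, and show in each case that it is close to optimal.

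### 3.1 Clipped linear link

The clipped linear link is $f(u)=\min(1,\max(0,u))$. Unlike the linear family of [5], a cascade with this link may have inputs outside $[0,1]$ on some words. Its weights are chosen so that the moments are exact after clipping.

**Theorem 3** (The clipped linear cascade is optimal). *The clipped linear cascades, the Ising models, and the family of all distributions on $\{0,1\}^m$ each have threshold $\Theta(1/\log m)$, with constants depending only on $p$.*

The new assertion is the one about cascades. The other two are essentially the results of [12, 13, 14].

*Proof.* For the clipped link, $\varphi(u)=u$ on a fixed neighborhood of zero. Hence (5) holds for large $m$ with $c=1/(K\log m)$. An equal mixture of the resulting cascade and the independent model is strictly positive and attains $(1-c/2)I+(c/2)\Sigma$. The first and second moments of any strictly positive distribution are those of an Ising model [2, Theorem 3.3]. This gives all three lower bounds.

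For the upper bound we use the following result of [14]. There is an absolute constant $\kappa>0$ such that, for each $m\ge2$, there are numbers $a_{ij}$, not all zero, and unit vectors $v_i$ with

$$
\sum_{i<j}a_{ij}\langle v_i,v_j\rangle\ge\kappa M\log m,\qquad M=\max_{s\in\{\pm1\}^m}\sum_{i<j}a_{ij}s_is_j>0.
$$

Take $\Sigma_{ij}=\langle v_i,v_j\rangle$. By multilinearity, $\sum_{i<j}a_{ij}z_iz_j\le B^2M$ for every word. If a distribution attains $(1-c)I+c\Sigma$, taking expectations gives $c\kappa\log m\le B^2$. □

### 3.2 Logistic and other smooth links

We say that $f$ has *degree* $k\ge2$ at $p$ if it has bounded continuous derivatives of orders $1,\dots,k+1$ on $\mathbb R$, and $k$ is the least integer greater than one with $f^{(k)}(h)\ne0$. The logistic function satisfies $f''=f(1-f)(1-2f)$ and $f'''(0)=-1/8$. It therefore has degree 2 for $p\ne1/2$ and degree 3 for $p=1/2$. The probit link has the same degrees. Our main result is the following.

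**Theorem 4** (Curvature determines the threshold). *If $f$ has degree $k$ at $p$, then for all sufficiently large $m$ the cascades with link $f$ have*

$$
\frac{m^{-1/k}}{K(\log m)^{1-1/k}}\ \le\ c_m\ \le\ K\,m^{-1/k}(\log m)^{\nu}, \tag{6}
$$

*where $\nu$ depends only on $k$. In particular, the cascaded logistic model has*

$$
c_m=\begin{cases}m^{-1/2+o(1)},&p\ne1/2,\\ m^{-1/3+o(1)},&p=1/2.\end{cases}
$$

The proof is in Appendix C. By Theorem 3, the matrices that the cascade misses lie far inside the feasible set. They remain attainable by Ising models after all their off-diagonal entries are multiplied by a factor $m^{1/k-o(1)}$.

The idea of the upper bound is to use correlations alone to force the cascade to multiply. Suppose a neuron is required to correlate with $k$ independent population signals. Its conditional mean then contains their product, with a coefficient of order roughly $c^{k/2}$. Averaging about $c^{-k}$ such neurons makes the product available as a linear function of the spikes, and later neurons can be required to correlate with it. After $O(\log\log(1/c))$ rounds, the signal has unit variance but mean absolute value at most $c$. Bounded variables cannot have the required correlation with such a signal.

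Finite differences of a smooth activation function are a known way to build products in a feedforward network [15]. Here the weights are dictated by the moments, and the whole correlation matrix must stay in $\mathcal W_m(c)$. We use the Hoeffding decomposition [16] to handle both constraints.

## 4 Conclusion

Although the cascaded logistic and Ising models have the same number of parameters, their ability to match weak correlations differs by a power of the population size. The difference comes from the link, since a clipped linear cascade is just as easy to sample and evaluate and has a threshold of optimal order. The base measure of a universal binary model [3] is its prior mean, so these results also describe the pairwise statistics on which such a model can be centered.

Our bounds concern exact matching in the worst case. They are compatible with the good approximate fits of logistic cascades reported in [3, 9]. We have not determined the power of the logarithm in (6). Also, Theorem 1 holds for every order of the neurons, whereas Theorem 4 takes the order as given. We do not know whether choosing the order after seeing the correlation matrix improves the exponent.

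## References

[1] E. Schneidman, M. J. Berry, R. Segev, and W. Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature*, 440:1007–1012, 2006.

[2] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305, 2008.

[3] I. M. Park, E. Archer, K. Latimer, and J. W. Pillow. Universal models for binary spike patterns using centered Dirichlet processes. *Advances in Neural Information Processing Systems*, 26:2463–2471, 2013.

[4] R. M. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56:71–113, 1992.

[5] B. F. Qaqish. A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika*, 90:455–463, 2003.

[6] N. R. Chaganty and H. Joe. Range of correlation matrices for dependent Bernoulli random variables. *Biometrika*, 93:197–206, 2006.

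[7] J. S. Preisser and B. F. Qaqish. A comparison of methods for simulating correlated binary variables with specified marginal means and correlations. *Journal of Statistical Computation and Simulation*, 84, 2014.

[8] P. J. Farrell and B. C. Sutradhar. A non-linear conditional probability model for generating correlated binary data. *Statistics & Probability Letters*, 76:353–361, 2006.

[9] C. Schäfer. On parametric families for sampling binary data with specified mean and correlation. arXiv:1111.0576, 2011.

[10] D. Janzing, X. Sun, and B. Schölkopf. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561, 2009.

[11] S. Biswal, M. Vuffray, and A. Y. Lokhov. Selecting optimal variable order in autoregressive Ising models. arXiv:2602.20394, 2026.

[12] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

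[13] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pages 54–60, 2004.

[14] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Inventiones Mathematicae*, 163:499–522, 2006.

[15] H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 168:1223–1247, 2017.

[16] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[17] R. L. Plackett. Limits of the ratio of mean range to standard deviation. *Biometrika*, 34:120–122, 1947.

## A Proof of theorem 1

The Ising model is exchangeable, so it suffices to consider one order. Words with $0,1,2,3,4$ spikes have weights $\theta,1,1,\theta,\theta^3$. Let $Z$ be the total weight. The function $Q=(N-1)(N-2)$ is nonnegative and quadratic in $\mathbf x$, so every distribution with the prescribed moments satisfies

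$$
Z\,\mathrm EQ=10\theta+6\theta^3<1/10. \tag{7}
$$

Suppose a cascaded logistic model has these moments. Two distributions on $\{0,1\}^3$ with equal first and second moments differ by a multiple of $(-1)^{x_1+x_2+x_3}$. Hence, for some $s$, the cascade gives each pattern of its first three neurons with $0,1,2,3$ spikes a probability equal to $1/Z$ times

$$
1+\theta-s,\qquad 2+s,\qquad 1+\theta-s,\qquad \tau=\theta+\theta^3+s,
$$

respectively. The logarithm of a three-neuron cascaded logistic distribution has no $x_1x_2x_3$ term, because the normalizer of each conditional involves at most two variables. Therefore

$$
\tau(2+s)^3=(1+\theta-s)^4.
$$

If $\tau\le1/20$, then $s\le1/20$, so the left side is below $0.44$ and the right side is above $0.81$. Thus $\tau>1/20$. Since $Q\ge2$ whenever the first three neurons all fire, $Z\,\mathrm EQ\ge2\tau>1/10$. This contradicts (7). □

## B Proof of theorem 2

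Fix $C\in\mathcal W_m(c)$. We construct the neurons in order. Suppose $z_1,\dots,z_{i-1}$ have been constructed with the correct moments. Let $\mathcal A_i$ be the space of their affine functions, and let $\Pi_i$ be the orthogonal projection onto $\mathcal A_i$ in $L^2$.

Let $\hat z_i\in\mathcal A_i$ be the function with mean zero and $\mathrm E[\hat z_iz_j]=C_{ij}$ for all $j<i$. Neuron $i$ has the correct moments exactly when

$$
\Pi_i\varphi(\ell_i)=\hat z_i. \tag{8}
$$

The number $1-\|\hat z_i\|^2$ is a Schur complement in the leading $i\times i$ block of $C$. It is at least $1-c$, so $\|\hat z_i\|\le\sqrt c$.

For $j<i$, the innovations $e_j=z_j-\hat z_j$ are centered and orthogonal, with variance at least $1/2$. Write

$$
e_j=\xi_j+r_j,\qquad \xi_j=z_j-\varphi(\ell_j),\qquad r_j=\varphi(\ell_j)-\hat z_j.
$$

The $\xi_j$ are martingale differences, each with conditional range of length at most $B$. Let $G_i$ be the event that $|r_j|\le t/(4\sqrt m)$ for all $j<i$. We include in the induction hypothesis that

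$$
P(G_i)\ge1-2(i-1)\eta, \tag{9}
$$

which is trivial for $i=1$.

**Affine functions have light tails.** Let $L\in\mathcal A_i$ with $\|L\|\le1$. Then $L=\beta_0+\sum_{j<i}\beta_je_j$, where $|\beta_0|\le1$ and $\sum_{j\ge1}\beta_j^2\le2$. On $G_i$, the Cauchy–Schwarz inequality gives $|\sum_j\beta_jr_j|\le\sqrt2\,t/4$. The Azuma–Hoeffding inequality gives

$$
P\Big(\Big|\sum_j\beta_j\xi_j\Big|>t/2\Big)\le2e^{-t^2/(4B^2)}=\eta.
$$

Since $t\ge8$, we have $1+\sqrt2\,t/4+t/2\le t$. Hence

$$
P\big(G_i\cap\{|L|>t\}\big)\le\eta. \tag{10}
$$

We can also write $L=\beta_0+a\cdot\mathbf z$ with $|a|^2\le2$, because $C\succeq I/2$. So $|L|\le1+B\sqrt{2m}\le2B\sqrt m$ on every word.

**Equation (8) has a solution.** Let $\ell\in\mathcal A_i$ with $\|\ell\|\le2\sqrt c$. By (9) and (10), the event $|\ell|>2t\sqrt c$ has probability at most $2m\eta$. On this event we use $|\varphi(\ell)-\ell|\le B+|\ell|\le4B\sqrt m$, and elsewhere we use (5). This gives

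$$
\|\varphi(\ell)-\ell\|\le\frac{2}{20\sqrt m}+4B\sqrt m\sqrt{2m\eta}\le\frac3{20\sqrt m}\le\sqrt c. \tag{11}
$$

The continuous map $\ell\mapsto\hat z_i-\Pi_i(\varphi(\ell)-\ell)$ therefore sends the ball of radius $2\sqrt c$ in $\mathcal A_i$ into itself. By Brouwer's theorem it has a fixed point $\ell_i$. This point satisfies (8), and $\|\ell_i-\hat z_i\|\le3/(20\sqrt m)$ by (11).

**The hypothesis (9) persists.** Apply (10) to suitable multiples of $\ell_i$ and $\ell_i-\hat z_i$. On $G_i$, outside a set of probability at most $2\eta$, we have

$$
|\ell_i|\le2t\sqrt c,\qquad|\ell_i-\hat z_i|\le\frac{3t}{20\sqrt m}.
$$

There, (5) gives

$$
|r_i|\le|\varphi(\ell_i)-\ell_i|+|\ell_i-\hat z_i|\le\frac{2t+3t}{20\sqrt m}=\frac t{4\sqrt m}.
$$

This proves (9) for $i+1$ and completes the induction. □

## C Proof of theorem 4

Taylor's theorem gives $|\varphi(u)-u|\le K|u|^k$. Thus (5) holds as soon as $c^k\,m\,t^{2k-2}$ is below a suitable constant. The lower bound in (6) follows from Theorem 2.

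For the upper bound, let $0<c<1/(4B^2)$, and **assume that every matrix in $\mathcal W_m(c)$ is attained by a cascade**. We derive a contradiction when $m$ exceeds $c^{-k}$ by a sufficiently large power of $\log(1/c)$. All cascades constructed below must have at most $m$ neurons, which we check at the end.

Call a cascade *admissible* if all its firing probabilities equal $p$ and

$$
\mathrm E(a\cdot\mathbf z)^2\ge(1-c)|a|^2\qquad\text{for all }a.
$$

A concatenation of independent admissible cascades is admissible. Our assumption has the following consequence.

**Extension property.** *Suppose the correlation matrix of an admissible cascade is a leading block of $C'\in\mathcal W_{m'}(c)$, where $m'\le m$. Then neurons can be appended to the cascade so that it attains $C'$.*

To see this, pad $C'$ with an identity block to size $m$, take a cascade that attains the result, and discard the padding. By Lemma 1, its initial neurons have the given distribution.

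Let $\varepsilon>0$ be smaller than a constant depending only on $f$ and $p$. Its value is chosen in Section C.4, and the constants $K$ do not depend on $\varepsilon$ or $c$. Put

$$
\gamma=\varphi^{(k)}(0)\ne0,\qquad\delta=\varepsilon\sqrt c,\qquad n=\lceil\varepsilon^{-2}\delta^{-2k}\rceil. \tag{12}
$$

In particular, $cn\varepsilon^2\ge1$.

### C.1 Storing a signal

A *register* of an admissible cascade is a linear function $X$ of $\mathbf z$ such that $\|X\|=1$, $|X|\le B/\sqrt c$, and

$$
\mathrm E(a\cdot\mathbf z+\tau X)^2\ge(1-c)|a|^2-\frac{2\tau^2}{cn}\qquad\text{for all }a,\tau.
$$

The last condition will allow new neurons to correlate with $X$ without destroying admissibility. Variances add over independent cascades. So a concatenation of independent cascades with registers $X_g$ satisfies

$$
\mathrm E\Big(a\cdot\mathbf z+\sum_g\tau_gX_g\Big)^2\ge(1-c)|a|^2-\frac2{cn}\sum_g\tau_g^2. \tag{13}
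$$

**Lemma 2** (Copying). *In an admissible cascade, let $F=w\cdot\mathbf z$ with $\|F\|=1$ and $|w|\le1/2$. One can append $n$ neurons to obtain an admissible cascade with a register $X$ such that $\|X-F\|\le2(|w|+\varepsilon)$.*

*Proof.* Write the correlation matrix as $(1-c)I+c(\langle v_i,v_j\rangle)_{ij}$ with unit vectors $v_i$. The vector $u=\sqrt c\sum_iw_iv_i$ satisfies $|u|^2=1-(1-c)|w|^2$, so $1-|w|^2\le|u|\le1$. Enlarging the ambient space if necessary, choose a unit vector $v'$ orthogonal to all the $v_i$, and set

$$
v=\sqrt{1-\varepsilon^2}\,\frac u{|u|}+\varepsilon v'.
$$

By the extension property, we can append $n$ neurons that all have the vector $v$. Let $V$ be the sum of their standardized values, and put $s=\|V\|$ and $X=V/s$. Then

$$
s^2=cn^2+(1-c)n\in[cn^2,\ cn^2(1+\varepsilon^2)].
$$

Hence $|X|\le B/\sqrt c$, and

$$
\mathrm E[XF]=\frac{n\sqrt c}{s}\sqrt{1-\varepsilon^2}\,|u|\ge(1-\varepsilon^2)(1-|w|^2).
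$$

It follows that $\|X-F\|^2\le2\varepsilon^2+2|w|^2$.

It remains to check the last register condition. Write $a\cdot\mathbf z+\tau X=a'\cdot\mathbf z$, and let $A$ be the sum of the $n$ new coordinates of $a'$. Keeping only the component of $\sum_i a'_iv_i$ along $v'$ gives

$$
\mathrm E(a'\cdot\mathbf z)^2\ge(1-c)|a'|^2+c\varepsilon^2A^2.
$$

Also $|a'|^2=|a|^2+2\tau A/s-n\tau^2/s^2$. Therefore

$$
\mathrm E(a'\cdot\mathbf z)^2-(1-c)|a|^2
\ge c\varepsilon^2A^2-\frac{2|\tau A|}s-\frac{n\tau^2}{s^2}
\ge-\frac{\tau^2}{s^2}\Big(\frac1{c\varepsilon^2}+n\Big)
\ge-\frac{2\tau^2}{cn}.\qquad\square
$$

### C.2 A single neuron forms a product

Take $k$ independent copies of an admissible cascade, with corresponding registers $X_1,\dots,X_k$. Put $T=\delta(X_1+\dots+X_k)$, so that $|T|\le kB\varepsilon$ and $\|T\|^2=k\delta^2$. Let $\mathrm E_j$ denote averaging over copy $j$ with the other copies held fixed.

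**Lemma 3** (Forced interaction). *There is an affine function $\ell$ of these neurons such that $\mu=\varphi(\ell)$ has the following properties.*

1. *The difference $\mu-T$ is orthogonal to all affine functions.*
2. *$\mathrm E\mu^2\le c$.*
3. *The top Hoeffding component $H=\prod_{j=1}^k(I-\mathrm E_j)\mu$ satisfies*

$$
\|H-\gamma\delta^kX_1\cdots X_k\|\le K\varepsilon\delta^k. \tag{14}
$$

*Proof.* Extend the correlation matrix by one row and column, with off-diagonal entries $\mathrm E[Tz_i]$ and diagonal entry 1. By (13) and $cn\ge1$, the extended quadratic form at $(a,\alpha)$ is

$$
\mathrm E(a\cdot\mathbf z+\alpha T)^2+\alpha^2(1-k\delta^2)\ge(1-c)|a|^2+\alpha^2(1-3k\delta^2).
$$

For small $\varepsilon$ we have $3k\delta^2\le c$. The extension property therefore supplies a neuron with these correlations. Its conditional mean $\mu=\varphi(\ell)$ has property 1.

We next show that $\Delta=\ell-T$ is small. Because $\varphi$ saturates, we measure size using

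$$
\rho(u)=\frac{u^2}{1+|u|}.
$$

This function is even and convex, and it satisfies

$$
|u|\le\rho(u)+\sqrt{\rho(u)},\qquad\min(u^2,1)\le2\rho(u),\qquad\rho(u+v)\le2\rho(u)+2\rho(v). \tag{15}
$$

Since $\Delta$ is affine, property 1 gives

$$
\mathrm E\big[(\varphi(T+\Delta)-\varphi(T))\Delta\big]=\mathrm E\big[(T-\varphi(T))\Delta\big]. \tag{16}
$$

Choose $u_0\in(0,1]$ with $\varphi'\ge1/2$ on $[-2u_0,2u_0]$. For small $\varepsilon$ we have $|T|\le u_0$. By monotonicity of $\varphi$, the integrand on the left of (16) is then at least

$$
\tfrac12|\Delta|\min(|\Delta|,u_0)\ge\tfrac12u_0\,\rho(\Delta).
$$

On the right, $|T-\varphi(T)|\le KT^2$. This factor is thus bounded by $K\varepsilon^2$ pointwise and by $K\varepsilon\delta$ in $L^2$. The first inequality in (15) and Cauchy–Schwarz give

$$
\tfrac12u_0\,\mathrm E\rho(\Delta)\le K\varepsilon^2\,\mathrm E\rho(\Delta)+K\varepsilon\delta\sqrt{\mathrm E\rho(\Delta)}.
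$$

For small $\varepsilon$ we conclude that

$$
\mathrm E\rho(\Delta)\le K\varepsilon^2\delta^2. \tag{17}
$$

As $\varphi$ is bounded and Lipschitz, $|\mu|\le K(|T|+\min(|\Delta|,1))$. Hence $\mathrm E\mu^2\le K\delta^2\le c$, which is property 2.

For property 3, split $\Delta$ among the copies by setting

$$
\Delta_j=\mathrm E[\Delta\mid\text{copy }j]-(1-1/k)\,\mathrm E\Delta.
$$

Then $\Delta=\sum_j\Delta_j$, because $\Delta$ is affine and the copies are independent. Jensen's inequality and (15) give $\mathrm E\rho(\Delta_j)\le4\,\mathrm E\rho(\Delta)$. Therefore

$$
\|\min(|\Delta_j|,1)\|\le K\varepsilon\delta. \tag{18}
$$

For $u,u'\in\mathbb R^k$, define the mixed difference

$$
D(u,u')=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\varphi\Big(\sum_{j\notin J}u_j+\sum_{j\in J}u_j'\Big)
=\int_{u_1'}^{u_1}\!\!\cdots\!\int_{u_k'}^{u_k}\varphi^{(k)}(y_1+\dots+y_k)\,dy_k\cdots dy_1. \tag{19}
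$$

It satisfies

$$
|D(u,u')|\le K\prod_j\min(|u_j-u_j'|,1). \tag{20}
$$

Indeed, write the differences as integrals in the coordinates with $|u_j-u'_j|\le1$, apply the triangle inequality in the other coordinates, and use the boundedness of $\varphi,\dots,\varphi^{(k)}$.

Let $U_j=\delta X_j+\Delta_j$, so that $\ell=\sum_jU_j$. Let primes denote an independent resampling of all $k$ copies. By (19), $H$ is the average of $D(U,U')$ over the primed variables.

Replace the $2k$ arguments $U_j,U_j'$ by $\delta X_j,\delta X_j'$, one at a time. Up to sign, each replacement changes $D$ by a mixed difference whose $j$th increment is $\Delta_j$ or $\Delta_j'$. Apply (20) to this difference. The $k$ factors in the bound are independent. By (18), the $j$th factor has norm at most $K\varepsilon\delta$, and each other factor has norm at most $K\delta$. Hence

$$
\|D(U,U')-D(\delta X,\delta X')\|\le K\varepsilon\delta^k.
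$$

In the integral (19) for $D(\delta X,\delta X')$, the argument of $\varphi^{(k)}$ is at most $kB\varepsilon$ in absolute value, so the integrand is within $K\varepsilon$ of $\gamma$. Since $\|\prod_j(X_j-X_j')\|=2^{k/2}$, we obtain

$$
\Big\|D(U,U')-\gamma\delta^k\prod_j(X_j-X_j')\Big\|\le K\varepsilon\delta^k.
$$

Averaging over the primed variables gives (14). □

### C.3 Reading out the product

The lower Hoeffding components of $\mu$ can be much larger than $H$. We cancel them using a contrast. Let $q=401$ and

$$
\lambda=\Big(1+\frac1{400}\Big)^{-1/2}\Big(1,-\frac1{400},\dots,-\frac1{400}\Big)\in\mathbb R^q,
$$

so that $\sum_i\lambda_i=0$ and $|\lambda|=1$.

**Lemma 4** (Multiplication). *Take $kq$ independent copies of an admissible cascade, with corresponding registers $X_{ji}$ for $1\le j\le k$ and $1\le i\le q$. One can append $(q^k+1)n$ neurons to obtain an admissible cascade with a register $X^+$ such that*

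$$
\Big\|X^+-\prod_{j=1}^k\sum_{i=1}^q\lambda_iX_{ji}\Big\|\le K\varepsilon. \tag{21}
$$

*Proof.* For $b\in\{1,\dots,q\}^k$, let $T_b,\mu_b,H_b$ be the functions of Lemma 3 evaluated on the copies $(1,b_1),\dots,(k,b_k)$. For each $b$, append a block of $n$ neurons with conditional mean $\mu_b$, with zero weights among all the appended neurons. This is a cascade with link $f$. Its firing probabilities equal $p$, because $\mathrm E\mu_b=0$.

We first check admissibility. Consider a linear function with coefficients $a$ on the old neurons and $\alpha$ on the new ones, and let $A_b$ be the sum of $\alpha$ over block $b$. By property 1 and independence, $R_b=\mu_b-T_b$ is orthogonal to every affine function of the old neurons. The new neurons are conditionally independent given the old ones. The variance of our linear function is therefore

$$
\mathrm E\Big(a\cdot\mathbf z+\sum_bA_bT_b\Big)^2+\mathrm E\Big(\sum_bA_bR_b\Big)^2+(1-\mathrm E\mu^2)|\alpha|^2. \tag{22}
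$$

By (13) and (12), the first term is at least

$$
(1-c)|a|^2-\frac{2kq^{k-1}\delta^2}{cn}\sum_bA_b^2\ \ge\ (1-c)|a|^2-K\varepsilon^4\delta^{2k}\sum_bA_b^2.
$$

For the second term, note that $\prod_j(I-\mathrm E_j)$ is an orthogonal projection. It annihilates $T$ because $k\ge2$, so $\mathrm E[H_bR_b]=\|H\|^2$. If $b'\ne b$, some copy is used by $b$ and not by $b'$, and averaging $H_b$ over that copy gives zero. Thus $H_b$ is orthogonal to both $R_{b'}$ and $H_{b'}$. By Bessel's inequality and (14), the second term in (22) is at least

$$
\|H\|^2\sum_bA_b^2\ge\tfrac14\gamma^2\delta^{2k}\sum_bA_b^2.
$$

For small $\varepsilon$ this covers the deficit in the first term. The third term is at least $(1-c)|\alpha|^2$ by property 2. Hence the cascade is admissible.

Now let $\bar z_b$ be the average of block $b$. Put $\lambda_b=\prod_j\lambda_{b_j}$, so that $\sum_b\lambda_b^2=1$, and define

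$$
F=\frac1{\gamma\delta^k}\sum_b\lambda_b\bar z_b.
$$

The coefficient vector of $F$ has norm $(|\gamma|\delta^k\sqrt n)^{-1}\le K\varepsilon$. By conditional independence, replacing each $\bar z_b$ by $\mu_b$ changes $F$ by at most the same amount in $L^2$.

Expanding the definition of $H$ writes $\mu_b-H_b$ as a sum of terms, each of which does not depend on one of the indices $b_j$. Since $\sum_i\lambda_i=0$, it follows that

$$
\sum_b\lambda_b\mu_b=\sum_b\lambda_bH_b.
$$

By (14), $F$ is therefore within $K\varepsilon$ in $L^2$ of the product in (21). That product has norm one, so $\|F\|$ is within $K\varepsilon$ of one. Applying Lemma 2 to $F/\|F\|$ gives $X^+$, using $n$ more neurons. □

### C.4 Iteration

We construct admissible cascades indexed by $l=0,1,\dots$. Each has a register $X^{(l)}$ that is close to a centered function $Y^{(l)}$ of its neurons, with $\|Y^{(l)}\|=1$. Write

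$$
d_l=\|X^{(l)}-Y^{(l)}\|,\qquad y_l=\mathrm E|Y^{(l)}|,
$$

and let $M_l$ be the number of neurons.

**The first cascade.** By our assumption, there is an admissible cascade of $n$ neurons with all correlations equal to $c$. Take two independent copies, and let $W,W'$ be their sums $\sum_iz_i$, scaled to unit variance. Set $Y^{(0)}=(W-W')/\sqrt2$. Its coefficient vector has norm at most $(cn)^{-1/2}\le\varepsilon$. Lemma 2 gives a register $X^{(0)}$ with $d_0\le4\varepsilon$ and $M_0=3n$.

If $Q_W$ is the quantile function of $W$, Cauchy–Schwarz gives the classical bound [17]

$$
\mathrm E|W-W'|=2\int_0^1(2u-1)Q_W(u)\,du\le\frac2{\sqrt3}.
$$

Thus $y_0\le\sqrt{2/3}<0.82$.

**The recursion.** Apply Lemma 4 to $kq$ copies of cascade $l$, and set

$$
X^{(l+1)}=X^+,\qquad Y^{(l+1)}=\prod_{j=1}^k\sum_{i=1}^q\lambda_iY^{(l)}_{ji}.
$$

By independence, $Y^{(l+1)}$ is centered and has norm one. The errors $X^{(l)}_{ji}-Y^{(l)}_{ji}$ are independent and centered, so each factor of $Y^{(l+1)}$ is at distance $d_l$ from the corresponding factor in (21). Replacing the $k$ independent factors one at a time gives $d_{l+1}\le kd_l+K\varepsilon$. Also $M_{l+1}=kqM_l+(q^k+1)n$. Therefore

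$$
d_l\le Kk^l\varepsilon,\qquad M_l\le K(kq)^ln. \tag{23}
$$

**Decay of the mean absolute value.** The average of 400 independent copies of $Y^{(l)}$ has mean absolute value at most $\min(y_l,1/20)$. So each factor of $Y^{(l+1)}$ has mean absolute value at most $y_l+\min(y_l,1/20)$, and also at most one. Since $k\ge2$,

$$
y_{l+1}\le\big(y_l+\min(y_l,1/20)\big)^2.
$$

Starting from $0.82$, this bounds $y_1,\dots,y_6$ by $0.76$, $0.66$, $0.51$, $0.32$, $0.14$ and $0.04$. It also gives $4y_{l+1}\le(4y_l)^2$, so $y_{6+j}\le2^{-2^j}$ for all $j\ge0$. Hence $y_L\le c$ for

$$
L=6+\lceil\log_2\log_2(1/c)\rceil.
$$

**The contradiction.** Choose $\varepsilon=k^{-L}/K_1$, with the constant $K_1$ large enough that the preceding lemmas apply and (23) gives $d_L\le1$. Since $X^{(L)}$ is a register, it is bounded by $B/\sqrt c$. Therefore

$$
\frac12\le1-\frac{d_L^2}2=\mathrm E\big[X^{(L)}Y^{(L)}\big]\le\frac B{\sqrt c}\,y_L\le B\sqrt c<\frac12,
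$$

which is impossible.

Every cascade used in the argument has at most $M_L$ neurons. By (12) and (23),

$$
M_L\le K\big(q\,k^{2k+3}\big)^Lc^{-k}\le Kc^{-k}\big(\log(1/c)\big)^{k\nu},\qquad\nu=\frac1k\log_2\big(q\,k^{2k+3}\big).
$$

So whenever $c<1/(4B^2)$ and $m\ge Kc^{-k}(\log(1/c))^{k\nu}$, some matrix in $\mathcal W_m(c)$ is attained by no cascade with link $f$. For a sufficiently large constant $K_2$ and all large $m$, both conditions hold with $c=K_2m^{-1/k}(\log m)^\nu$. Since the sets $\mathcal W_m(c)$ increase with $c$, this proves the upper bound in (6). □
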